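# Bounded Regret for Reinforcement Learning with Quantile Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sequential decision problems are judged by a quantile of the cumulative reward. For episodic Markov decision processes (MDPs), the available guarantees on $\tau$-quantile regret grow like $\sqrt T$ in the number of episodes, and they are exponential in the horizon or in an inverse margin. We show that the regret need not grow at all. Our algorithm, Mix–QRL, plays a random mixture of an optimistic policy and a previously certified one. On every MDP with finitely supported rewards, with high probability, it is exactly optimal in every episode after the first
$$\tilde{\mathcal O}\Big(SAH\Big(\frac{\tau(1-\tau)}{\Delta^2}+\frac1\Delta\Big)\Big).$$
Its expected regret is also bounded. Here $S$, $A$ and $H$ are the numbers of states, actions and steps, and $\Delta$ is a slack that is always positive and need not be known. We also prove that mixing is necessary for bounded regret. For deterministic policies we determine the optimal regret on every known-reward instance: it is $(c^\star+o(1))\log T$ with an explicit constant $c^\star$ when this constant is finite, and lies between $\omega(\log T)$ and $\mathcal O(\log^2T)$ otherwise.

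## 1 Introduction

Reinforcement learning (RL) theory mostly concerns the mean of the return. A service guarantee or a Value-at-Risk requirement asks for something else: the largest return that can be secured with a prescribed probability. This is a quantile objective. Planning for it is well understood when the model is known [9, 14], but much less is known about learning.

Alipour-Vaezi, Zhong, Tsui and Khodadadian [1] proposed the optimistic algorithm UCB–QRL. They stated a regret bound of order $(2/\kappa)^{H+1}H\sqrt{SATH\log(SATH/\delta)}$, where $\kappa$ is a lower bound on the jumps of the return distributions. The strongest later bound we know of is $\tilde{\mathcal O}(e^{\tau/\rho_\tau}+H^2\sqrt{SAT})$, where $\rho_\tau$ is the width of a quantile plateau [2].

Both works treat the discontinuity of the quantile as the obstacle. We use the other side of this property: between its jumps, the quantile is flat. If the return falls below the optimal value with probability less than $\tau$, the policy is exactly optimal, and the unused probability can pay for exploration. The difficulty is that the optimal value, the unused probability and the riskiness of the exploring policy are all unknown. We show that they can be handled together while a constant fraction of the episodes is spent exploring.

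**Contributions.**

1. **Bounded regret.** Mix–QRL needs no margin and no knowledge of $T$. It applies to every $\tau\in(0,1)$ and to unknown reward distributions. For finitely supported rewards its regret is bounded uniformly in $T$, with high probability and in expectation (Theorem 1). For small slack, the bound is optimal up to logarithms (Theorem 2).
2. **The exact cost of deterministic policies.** The algorithms of [1, 2] play deterministic policies. For this protocol we show that bounded regret is impossible, and we identify the optimal coefficient of $\log T$ on every instance (Theorem 3).

## 2 Related Work

### 2.1 Risk-Sensitive MDPs

Percentile criteria in MDPs go back at least to Filar, Krass and Ross [9]. Li, Zhong and Brandeau [14] give a dynamic program for quantiles, and Hau et al. [11] give a convergent Q-learning method. We augment the state with the reward still to be collected, a standard device for static risk measures [4, 5, 16]. Planning slightly below the level $\tau$ is also the idea behind the buffered objective of [2].

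Mixtures of arms appear in risk-sensitive bandits because they can have a higher value than any single arm [15]. For a quantile they cannot, and we use them only to learn. Constant regret is known for satisficing bandits [8], where the target value is given to the learner.

### 2.2 Optimism and Upper Confidence Bounds (UCB)

Our exploring subroutine is a variant of optimistic value iteration [3]. Its doubling batches, and the union bound over the order in which they are completed, come from Zhang, Chen, Lee and Du [17]. Mixing an optimistic policy with a safe one comes from conservative exploration, in particular Li, Huang, Shen and Yang [13]. There the safe policy and the constraint are supplied, whereas here both are learned and repeatedly replaced.

Theorem 2 uses the tree construction of Domingues et al. [6]. Theorem 3 follows the program of Graves and Lai [10] and the explore, test and fall back scheme of [7, 12]. Those results concern mean rewards. For quantiles the gaps are discontinuous in the model, and there are typically many optimal policies.

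## 3 Preliminaries

An MDP has $S$ states, $A$ actions, steps $h=0,\dots,H-1$ and a fixed initial state $\bar s$. At a triple $z=(h,s,a)$, the reward and the next state are drawn from an unknown law $P_z$ on $[0,1]\times\mathcal S$. The *known-reward model* of [1, 2] is the case in which the reward is a known number $r_h(s,a)$. We write $Pf=\int f\,dP$ and $[y]_+=\max\{y,0\}$.

Policies may depend on the history of the episode and may be randomized. The mixture $\alpha\pi+(1-\alpha)\pi'$ tosses a coin at the start of the episode and then follows $\pi$ with probability $\alpha$ and $\pi'$ otherwise. For the return $G\in[0,H]$, define
$$F^\pi(v)=\mathbb P^\pi(G<v),\qquad F^\star(v)=\inf_\pi F^\pi(v).$$
The map $\pi\mapsto F^\pi$ is linear under mixtures. The $q$-quantile value of $\pi$ is
$$V_q^\pi=\inf\{x:\mathbb P^\pi(G\le x)\ge q\}=\sup\{v:F^\pi(v)<q\}.$$
Fix $\tau\in(0,1)$ and let $V^\star=\sup_\pi V^\pi_\tau=\sup\{v:F^\star(v)<\tau\}$.

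For a function $W$ of a state and a real number, put $W^x(r,s')=W(s',x-r)$. Backward induction gives $F^\star(v)=W_0^\star(\bar s,v)$, where
$$W_H^\star(s,x)=\mathbf 1\{x>0\},\qquad W_h^\star(s,x)=\min_aP_{(h,s,a)}(W^\star_{h+1})^x .$$
In particular, a deterministic history-dependent policy attains $F^\star(v)$, so randomization does not raise $V^\star$.

In episode $t=0,1,\dots$ the learner plays a policy $\pi^t$ determined by the past, including its own past random draws. Thus $V_\tau^{\pi^t}$ is the conditional $\tau$-quantile of the next return given that past. The regret is
$$\mathrm{Reg}_\tau(T)=\sum_{t=0}^{T-1}\big(V^\star-V_\tau^{\pi^t}\big).$$

## 4 Finite Horizon Mix–QRL

Our bounds are expressed through one quantity.

**Definition 1 (Slack).** The slack at level $v$ is $\Delta(v)=\tau-F^\star(v)$. The slack of the MDP is $\Delta=\Delta(V^\star)$.

By the definition of $V^\star$, we have $\Delta(v)>0$ for all $v<V^\star$. If the rewards have finite support, some interval $[V^\star-\eta,V^\star)$ contains no possible return. Then $\Delta=\Delta(V^\star-\eta)>0$. In particular, **every known-reward MDP has positive slack**.

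The algorithm works in epochs $j=1,2,\dots$. For a confidence level $\delta\in(0,1)$, epoch $j$ uses
$$w=\frac{\tau}{3\cdot2^{j}},\quad \lambda=\frac{w}{\tau(1-\tau)+6w},\quad L=40\log\frac{SAH}{w\delta},\quad n=\Big\lceil\frac{100\,SAHL^3}{\lambda w}\Big\rceil. \tag{1}$$
We add the subscript $j$ when needed. The epoch receives a *baseline* policy $\beta$ and a level $u\in[0,H]$, and it runs an *explorer* for up to $n$ rounds. Each round is one episode.

The explorer starts the epoch without data and uses only its own episodes. It divides its observations at each triple $z$ into consecutive batches of sizes $1,2,4,\dots$. Let $\widehat P_z$ be the empirical law of the latest complete batch, and let $m_z$ be its size. Before round $k$, the explorer computes
$$\widetilde W_H(s,x)=\mathbf 1\{x>0\},\qquad \widetilde W_h(s,x)=\min_a\Big[\widehat P_z\widetilde W_{h+1}^x-\frac{4L}{\lambda m_z}\Big]_+,\quad z=(h,s,a). \tag{2}$$
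The bracket is $0$ if no batch is complete. As functions of $x$, these are nondecreasing, left-continuous, $[0,1]$-valued step functions that vanish for $x\le0$. Hence the target
$$v_k=\max\{v\in[0,H]:\widetilde W_0(\bar s,v)\le\tau-5w\}$$
exists. The explorer's policy $\sigma_k$ takes the first minimizing action in (2), with $x$ equal to $v_k$ minus the reward collected so far.

A *block* is a maximal sequence of consecutive rounds that use the same batches. The policy $\sigma_k$ is constant within a block. Suppose that $i$ rounds of the current block precede round $k$, and that a fraction $\widehat F$ of them had return below $u$. Set $U_k=1$ if $i=0$. Otherwise set
$$U_k=\min\Big\{1,\ 2\Big([\widehat F-\tau]_++w+\frac{L}{\lambda i}\Big)\Big\}.$$
The weight given to the explorer is $\alpha_k=5w/(6w+U_k)$.

**Algorithm 1 (Mix–QRL).**

1. **Input:** $\tau$ and $\delta$. Let $\beta$ be any policy and set $u=0$.
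2. **For** $j=1,2,\dots$:
   - Compute (1), restart the explorer, and set $k=1$.
   - **Repeat for $7n$ episodes.** If $k\le n$, play $\pi^t=\alpha_k\sigma_k+(1-\alpha_k)\beta$. When the coin selects $\sigma_k$, give the trajectory to the explorer and increase $k$ by one. If $k>n$, play $\pi^t=\beta$.
   - If all $n$ rounds were completed, set $\beta=\frac1n\sum_{k\le n}\sigma_k$ and $u=\min_{k\le n}v_k$. Otherwise set $u=0$.

The number $U_k$ is an upper confidence bound on the amount by which $F^{\sigma_k}(u)$ exceeds $\tau$. The weight $\alpha_k$ is small enough for the slack of the baseline to absorb this excess. Optimism keeps the excess small on average, so the explorer is slowed down only by a constant factor.

**Theorem 1 (Bounded Quantile Regret).** *There is a universal constant $C$ with the following property. Define*
$$N(\varepsilon)=C\,SAH\Big(\frac{\tau(1-\tau)}{\varepsilon^2}+\frac1\varepsilon\Big)\log^3\frac{2SAH}{\varepsilon\delta}.$$
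*For every MDP and all $\tau,\delta\in(0,1)$, Mix–QRL satisfies (a) and (b) together with probability at least $1-\delta$.*

*(a) For every $v\in[0,H]$ with $\Delta(v)>0$ and every $t\ge N(\Delta(v))$, we have $V^{\pi^t}_\tau\ge v$.*

*(b) For every $T$,*
$$\mathrm{Reg}_\tau(T)\le\int_0^{V^\star}\min\{T,N(\Delta(v))\}\,dv. \tag{3}$$

*The expected regret exceeds the right side of (3) by at most $C\delta$.*

*In particular, suppose that $\Delta>0$. With probability at least $1-\delta$, every $\pi^t$ with $t\ge N(\Delta)$ is exactly optimal and $\sup_T\mathrm{Reg}_\tau(T)\le HN(\Delta)$. Moreover, $\sup_T\mathbb E\,\mathrm{Reg}_\tau(T)\le HN(\Delta)+C\delta$.*

The next result shows that the size of this bound is right. In its range, the term $1/\Delta$ in $N(\Delta)$ is dominated by $\tau(1-\tau)/\Delta^2$.

**Theorem 2 (Lower Bound).** *Let $S\ge4$, $A\ge2$, $H\ge3\log_2S$ and $0<\Delta_0\le\frac12\min\{\tau,1-\tau\}$. For every $T$ and every algorithm, with mixtures allowed, there is a known-reward MDP with slack $\Delta_0$ on which*
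$$\mathbb E\,\mathrm{Reg}_\tau(T)\ge\frac H8\min\Big\{T,\ \frac{\tau(1-\tau)SAH}{2048\,\Delta_0^2}\Big\}.$$
*This MDP satisfies the margin assumption of [1] with $\kappa=\frac12\min\{\tau,1-\tau\}$.*

We now turn to deterministic policies in the known-reward model. Fix a class $\Pi$ of deterministic policies, such as all of them or the Markov ones. This class is finite. A *$\Pi$-learner* chooses each $\pi^t$ from $\Pi$, possibly at random, and is charged for the policy chosen. Its regret is measured against $V^\Pi=\max_{\pi\in\Pi}V_\tau^\pi$, which equals $V^\star$ for the full class.

In parts (a) and (b) below, the learner may know $T$. It is *consistent* if its expected regret is $o(T^a)$ for every kernel $P$ and every $a>0$.

**Definition 2 (Exploration constant).** Let $\mu_\pi^P$ be the law of the trajectory under $\pi$ and $P$. Put $g_\pi=V^\Pi-V_\tau^\pi$ and $\Pi^\star=\{\pi\in\Pi:g_\pi=0\}$. Let $\mathcal X$ be the set of triples that some policy in $\Pi^\star$ visits with positive probability. With all of these evaluated at $P$, define
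$$\mathrm{Alt}(P)=\Big\{P':\ P'_z=P_z\text{ for all }z\in\mathcal X,\ \ \min_{\pi\in\Pi}\mu_\pi^{P'}(G\le V^\Pi)<\tau\Big\},$$
$$c^\star(P)=\inf\Big\{\sum_{\pi\notin\Pi^\star}\eta_\pi g_\pi:\ \eta\ge0,\ \sum_{\pi\notin\Pi^\star}\eta_\pi\,\mathrm{KL}(\mu_\pi^P\|\mu_\pi^{P'})\ge1\ \text{ for all }P'\in\mathrm{Alt}(P)\Big\}.$$
We use the conventions $0\cdot\infty=0$ and $\inf\emptyset=\infty$.

**Theorem 3 (Deterministic Policies).**

*(a) Every consistent $\Pi$-learner has $\liminf_T\mathbb E\,\mathrm{Reg}_\tau(T)/\log T\ge c^\star(P)$ for every $P$.*

*(b) There is a $\Pi$-learner that has $\limsup_T\mathbb E\,\mathrm{Reg}_\tau(T)/\log T\le c^\star(P)$ for every $P$. For every $P$, its regret is also $\mathcal O(\log^2T)$, both in expectation and with probability $1-o(1/T)$.*

*(c) Let $S=3$, $A=H=2$, and let $\Pi$ contain all deterministic policies. There is a reward function such that every $\Pi$-learner that does not use $T$ has $\sup_T\mathrm{Reg}_\tau(T)=\infty$ with probability at least $1/2$ for some $P$.*

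## 5 Discussion and Conclusion

### 5.1 Computational Aspects

Exact quantile evaluation is PP-hard [2], but the regret guarantee does not require it. Given $T$, run Mix–QRL on rewards rounded down to multiples of $1/(HT)$. The recursion (2) then involves at most $H^2T+1$ nonnegative values of $x$. With real arithmetic, the algorithm runs in time polynomial in $S,A,H$ and $T$.

Rounding lowers each return by at most $1/T$. The rounded MDP therefore has slack at least $\Delta(v)$ at level $v-1/T$, since a policy can simulate the discarded digits with private randomness. Consequently, the bound (3) increases by at most $1$.

The learner of Theorem 3(b) enumerates $\Pi$. It is not efficient, and its lower-order terms can be very large.

### 5.2 Comparison with the Prior Work

The plateau width of [2] is $\rho_\tau=\min_\pi\{\tau-F^\pi(V_\tau^\pi)\}$, with the minimum over all deterministic policies. Choosing an optimal policy in this minimum shows that $\Delta\ge\rho_\tau$. Theorem 1 therefore replaces $\tilde{\mathcal O}(e^{\tau/\rho_\tau}+H^2\sqrt{SAT})$ by
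$$\tilde{\mathcal O}\Big(H^2SA\Big(\frac{\tau(1-\tau)}{\rho_\tau^2}+\frac1{\rho_\tau}\Big)\Big),$$
with no dependence on $T$, even in the logarithms. The lower bound $\Omega(H\sqrt{AT}/\rho_\tau)$ of [2] is a worst-case statement for deterministic policies, so it does not apply to Mix–QRL. Within the deterministic protocol, Theorem 3 improves the growth on each instance from $\sqrt T$ to at most $\log^2T$, and to the optimal $c^\star\log T$ whenever $c^\star$ is finite.

We do not use the theorem of [1], and its November 2025 statement cannot hold as written. In Theorem 2, take $\tau=1/2$ and $\Delta_0=T^{-1/2}$. Then $\kappa=1/4$ is fixed, yet the regret is linear in $T$ with probability bounded away from zero. The gap is in the quantile sensitivity lemma of [1]. The laws $\mathrm{Bernoulli}(1/2)$ and $\mathrm{Bernoulli}(1/2+\eta)$ have large jumps and Wasserstein distance $\eta$, but their medians are $0$ and $1$.

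### 5.3 Assumption Discussion

It is conjectured in [1] that the margin assumption is necessary for sublinear regret. On a fixed MDP it is not. By dominated convergence, the right side of (3) is $o(T)$ for every reward distribution, with or without atoms. Uniformly over MDPs, Theorem 2 shows that the margin is not sufficient.

Theorem 1 evaluates a mixture by the quantile of its own return. This has a direct meaning. On the event of the theorem, for $t\ge N(\Delta)$, the conditional probability given the entire past that the next return is at least $V^\star$ exceeds $1-\tau$. If one instead evaluates the component selected by the coin, Theorem 3 applies.

We have not optimized the constants or the logarithms. Two questions remain open here: the optimal bound when $\Delta>\frac12\min\{\tau,1-\tau\}$, and whether $c^\star$ can be attained efficiently.

## 6 Appendix

### 6.1 Proof of Theorem 1

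Call the input $(\beta,u)$ of epoch $j$ *valid* if $F^\beta(u)\le\tau-6w_j$. Any input with $u=0$ is valid, because $F^\beta(0)=0$ and $6w_j\le\tau$.

Put $Y_j=SAH/(w_j\delta)\ge6$. Lemma 2 below provides events $\mathcal E_j$ with $\mathbb P(\mathcal E_j^c)\le Y_j^{-23}$ on which the following hold.

- **(E1)** The input of epoch $j+1$ is valid, whether or not the input of epoch $j$ was.
- **(E2)** If the input of epoch $j$ is valid, then $u_{j+1}\ge v$ for every $v\in[0,H]$ with $\Delta(v)\ge6w_j$.
- **(E3)** If the input of epoch $j$ is valid, then $F^{\pi^t}(u_j)\le\tau-w_j$ in every episode of epoch $j$.

Let $\mathcal E_0$ be the whole space, and let $\mathcal G_j=\mathcal E_{j-2}\cap\mathcal E_{j-1}\cap\mathcal E_j$ for $j\ge2$. On $\mathcal G_j$, the inputs of epochs $j-1$ and $j$ are valid by (E1). Applying (E2) to epoch $j-1$ and (E3) to epoch $j$ gives, for all $v\in[0,H]$,
$$\Delta(v)\ge12w_j\quad\Longrightarrow\quad V_\tau^{\pi^t}\ge u_j\ge v\ \text{ throughout epoch }j. \tag{4}$$

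Fix $v$ with $\Delta(v)>0$, and let $J$ be the first $j$ with $12w_j\le\Delta(v)$. Since $12w_1=2\tau>\Delta(v)$, we have $J\ge2$ and $w_J>\Delta(v)/24$. The quantity
$$\frac1{\lambda_jw_j}=\frac{\tau(1-\tau)}{w_j^2}+\frac6{w_j}$$
at least doubles with each epoch, and $L_j$ increases. Hence the number $t_v=\sum_{j<J}7n_j$ of episodes before epoch $J$ is at most $N(\Delta(v))$ for a suitable universal $C$.

Since $\sum_jY_j^{-23}\le\delta\sum_jw_j\le\delta$, all the events $\mathcal E_j$ hold together with probability at least $1-\delta$. Then (4) proves (a).

For every episode $t$ of epoch $j$, (4) also gives
$$V^\star-V_\tau^{\pi^t}=\int_0^{V^\star}\mathbf 1\{V_\tau^{\pi^t}<v\}\,dv\le\int_0^{V^\star}\mathbf 1\{t<t_v\}\,dv+H\,\mathbf 1\{j\ge2,\ \mathcal G_j\text{ fails}\}.$$
Summing over $t<T$ proves (b). By (5) below, $n_j\le Y_j^{14}$. The expected total of the last term is therefore at most
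$$\sum_{j\ge2}7n_jH\cdot3\,(Y_j/4)^{-23}\le C\sum_jY_j^{-8}\le C\delta.$$
If $\Delta>0$, take $v=V^\star$ in (a). In (3), use $\Delta(v)\ge\Delta$ for $v\le V^\star$ and the fact that $N$ is decreasing. This gives the last assertions. ∎

### 6.2 Proof of Theorem 2

Let $d=\lfloor\log_2(S-2)\rfloor-1$ and $B=\lfloor H/3\rfloor$. Then $2^d\ge S/8$, $B\ge\max\{2,H/4\}$ and $d+1\le B$.

The MDP uses the state $\bar s$, a binary tree of depth $d$, and two absorbing states called good and bad. These are $2^{d+1}+2\le S$ states. The transitions are as follows.

- At $\bar s$, action 1 stays in place at steps $h<B-1$. Every other choice at steps $h\le B-1$ moves to the root.
- At an internal node, action 1 moves left and the other actions move right.
- An *arm* is a triple consisting of a step in $\{d+1,\dots,d+B\}$, a leaf and an action. An arm leads to the good or the bad state.
- All remaining transitions lead to the bad state.

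The reward is $1$ in the good state at steps $h\ge H-B$, and $0$ otherwise. Every episode uses exactly one arm and is absorbed by step $d+B+1\le H-B$. Its return is therefore $0$ or $B$. The number of arms is $K=2^dAB\ge\max\{4,SAH/32\}$.

In model $0$, every arm leads to the bad state with probability $\tau+\Delta_0$. In model $i\in\{1,\dots,K\}$, this probability is lowered to $\tau-\Delta_0$ for arm $i$. Model $i$ has $V^\star=B$ and slack $\Delta_0$. Under a deterministic policy, each continuation return is constant or has two atoms of mass at least $\frac12\min\{\tau,1-\tau\}$. This is the margin assumption of [1].

Let $p_i(\pi)$ be the probability that $\pi$ uses arm $i$. It does not depend on the model. In model $i$,
$$F^\pi(B)=\tau+\Delta_0-2\Delta_0p_i(\pi).$$
Thus episode $t$ has regret $B$ unless $E_i=\{p_i(\pi^t)>1/2\}$ occurs. The events $E_i$ are disjoint and are determined before episode $t$.

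The divergence between Bernoulli laws satisfies
$$\mathrm{kl}(\tau+\Delta_0,\tau-\Delta_0)\le\frac{4\Delta_0^2}{(\tau-\Delta_0)(1-\tau+\Delta_0)}\le\frac{8\Delta_0^2}{\tau(1-\tau)}.$$
The first $t$ episodes use $t$ arms in total. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\frac1K\sum_{i=1}^K\mathbb P_i(E_i)\le\frac1K+\sqrt{\frac{4t\Delta_0^2}{K\tau(1-\tau)}}.$$
The right side is at most $1/2$ for $t\le K\tau(1-\tau)/(64\Delta_0^2)$. Each such episode contributes at least $B/2\ge H/8$ to the expected regret averaged over $i$. Summing over these episodes proves the theorem. ∎

### 6.3 Proof of Theorem 3

**Part (a).** Fix $P'\in\mathrm{Alt}(P)$. Every policy in $\Pi^\star$ has the same trajectory law under $P$ and $P'$, and is suboptimal under $P'$.

Let $T_\pi$ count the episodes that use $\pi$, and let $E=\{\sum_{\pi\in\Pi^\star}T_\pi>T/2\}$. Consistency gives $\mathbb P(E^c)+\mathbb P'(E)=o(T^{a-1})$ for every $a>0$. The Bretagnolle–Huber inequality states that $\mathbb P(E^c)+\mathbb P'(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. With the chain rule, it yields
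$$\sum_{\pi\notin\Pi^\star}\mathbb E[T_\pi]\,\mathrm{KL}(\mu_\pi^P\|\mu_\pi^{P'})\ge(1-o(1))\log T.$$

We may assume that the limit inferior in (a) is finite. Choose a subsequence that attains it and along which $\mathbb E[T_\pi]/\log T\to\eta_\pi<\infty$ for each $\pi\notin\Pi^\star$. Then $\eta$ satisfies the constraint of Definition 2 for every alternative whose divergences are finite.

For any other alternative $P'$, the kernel $(1-b)P'+bP$ lies in $\mathrm{Alt}(P)$ for small $b>0$. Its divergences are finite. They are also no larger than those of $P'$, because $\mathrm{KL}(\mu_\pi^P\|\mu_\pi^{P'})$ is a nonnegative combination of the convex functions $\mathrm{KL}(P_z\|P'_z)$. Hence $\eta$ is feasible, and the limit inferior equals $\sum_\pi\eta_\pi g_\pi\ge c^\star(P)$.

**Part (b).** Set
$$\Lambda=\log T,\qquad m=\lceil\sqrt\Lambda\rceil,\qquad\epsilon=\Lambda^{-1/6},\qquad\gamma=\Lambda^{-1/12}.$$
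Only large $T$ matters. The learner has three stages.

1. Play each $\pi\in\Pi$ for $m$ episodes, obtaining an empirical trajectory law $\widehat\mu_\pi$. Let $\widehat V_\pi$ be the $(\tau-\gamma)$-quantile of the return under $\widehat\mu_\pi$. Let $\widehat\pi$ maximize $\widehat V_\pi$, and put $\widehat g_\pi=\widehat V_{\widehat\pi}-\widehat V_\pi$. With $V_q^{\pi,P'}$ denoting values under $P'$, define
$$\mathcal B=\Big\{P':\ \max_{\pi\in\Pi}V_{\tau-\gamma}^{\pi,P'}>V_\tau^{\widehat\pi,P'}\Big\}.$$
2. Choose integers $n_\pi\in[m,\Lambda^2]$ that minimize $\sum_\pi n_\pi\widehat g_\pi$ subject to
$$\sum_{\pi\in\Pi}n_\pi\,\mathrm{KL}(\nu_\pi\|\mu_\pi^{P'})\ge\Lambda+\sqrt\Lambda \tag{$*$}$$
for all $P'\in\mathcal B$ and all laws with $\|\nu_\pi-\widehat\mu_\pi\|_1\le2\epsilon$. Play each $\pi$ for $n_\pi$ new episodes. If every new empirical law is within $2\epsilon$ of $\widehat\mu_\pi$, commit to $\widehat\pi$.
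3. If the program is infeasible or the check fails, play each policy for $\lceil\Lambda^2\rceil$ new episodes. Commit to a policy with the largest empirical $(\tau-\gamma)$-quantile.

Fix the true kernel $P$. Constants below may depend on the instance. Each of the finitely many quantile functions is constant on an interval with right endpoint $\tau$, including that endpoint. Hence, for large $T$, every law within $\epsilon$ of $\mu_\pi^P$ has $(\tau-\gamma)$-quantile exactly $V_\tau^{\pi,P}$.

*Wrong commitments.* By Hoeffding's inequality, Stage 3 commits to a suboptimal policy with probability $\mathcal O(e^{-c\Lambda^2\epsilon^2})=o(1/T)$.

If $\widehat\pi$ is suboptimal and $T$ is large, then $P\in\mathcal B$. A commitment in Stage 2 then forces the new empirical laws to satisfy $(*)$ with $P'=P$. Condition on Stage 1. A given tuple $\nu$ of empirical laws has probability at most $\exp(-\sum_\pi n_\pi\mathrm{KL}(\nu_\pi\|\mu_\pi^P))$, and there are $\Lambda^{\mathcal O(1)}$ such tuples. This error therefore also has probability $o(1/T)$.

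The three stages use $\mathcal O(\Lambda^2)$ episodes before committing. This proves both $\mathcal O(\log^2T)$ claims.

*The leading constant.* Let $\mathcal D$ be the event that all empirical laws formed in Stages 1 and 2 are within $\epsilon$ of the truth. It fails with probability $\mathcal O(e^{-c\Lambda^{1/6}})$, so exploration outside $\mathcal D$ contributes $o(1)$ to the expected regret. On $\mathcal D$, we have $\widehat g=g$ and $\widehat\pi\in\Pi^\star$, and Stage 2 commits whenever its program is feasible.

We may assume that $c^\star(P)<\infty$. Let $\eta$ be feasible in Definition 2 and let $a>0$. Define
$$n_\pi=\lfloor\Lambda^2\rfloor\ \ (\pi\in\Pi^\star),\qquad n_\pi=\max\{m,\lceil(1+a)\eta_\pi\Lambda\rceil\}\ \ (\pi\notin\Pi^\star).$$
We claim that this choice satisfies $(*)$ for all large $T$, whenever $\|\widehat\mu_\pi-\mu_\pi^P\|_1\le\epsilon$ for all $\pi$. The claim gives $\mathbb E\,\mathrm{Reg}_\tau(T)\le(1+a)\Lambda\sum_\pi\eta_\pi g_\pi+o(\Lambda)$, which proves (b).

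Suppose the claim fails along a sequence $T\to\infty$, with witnesses $P'\in\mathcal B$ and $\nu$. Then $\|\nu_\pi-\mu_\pi^P\|_1\le3\epsilon$ for all $\pi$. For $\pi\in\Pi^\star$, the failure of $(*)$ gives $\mathrm{KL}(\nu_\pi\|\mu_\pi^{P'})=\mathcal O(1/\Lambda)$. By Pinsker's inequality,
$$\|\mu_\pi^{P'}-\mu_\pi^P\|_1=\mathcal O(\epsilon)\qquad(\pi\in\Pi^\star).$$
This has two consequences.

First, $V_\tau^{\widehat\pi,P'}\ge V^\Pi$ for large $T$, because $\mu_\pi^P(G<V^\Pi)<\tau$ for each of the finitely many $\pi\in\Pi^\star$. Since $P'\in\mathcal B$, some policy $\pi$ then has $\mu_\pi^{P'}(G\le V^\Pi)<\tau-\gamma$.

Second, $\|P'_z-P_z\|_1=\mathcal O(\epsilon)$ for $z\in\mathcal X$. Indeed, $P_z$ is the conditional law of the next state given an event of positive probability under some policy in $\Pi^\star$.

Let $P''$ equal $P$ on $\mathcal X$ and $P'$ elsewhere. All trajectory laws under $P'$ and $P''$ differ by $\mathcal O(\epsilon)=o(\gamma)$. Hence $P''\in\mathrm{Alt}(P)$ for large $T$.

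Pass to a subsequence along which $P'$ and $P''$ converge to a common limit $P^\infty$. On a finite set, KL is continuous in its second argument as a map into $[0,\infty]$, and it is jointly lower semicontinuous. With sums over $\pi\notin\Pi^\star$, we obtain
$$1\le\lim\sum\eta_\pi\mathrm{KL}(\mu_\pi^P\|\mu_\pi^{P''})=\sum\eta_\pi\mathrm{KL}(\mu_\pi^P\|\mu_\pi^{P^\infty})\le\liminf\sum\eta_\pi\mathrm{KL}(\nu_\pi\|\mu_\pi^{P'})\le\frac1{1+a}.$$
This contradiction proves the claim.

**Part (c).** Take the states $\{0,\frac12,1\}$ with $\bar s=0$, and the rewards $r_0\equiv0$ and $r_1(s,a)=s$. At step $0$, action 2 leads to $\frac12$. Action 1 leads to $0$ with probability $p$ and to $1$ otherwise. Action 1 is optimal if $p<\tau$, and action 2 is optimal if $p\ge\tau$. In both cases the other action has gap $\frac12$. (For this family, Definition 2 gives $c^\star=1/(2\,\mathrm{kl}(p,\tau))$ when $p>\tau$, and $c^\star=\infty$ when $p=\tau$.)

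Let $T_1$ be the total number of episodes that start with action 1. If $\mathbb P_{p=\tau}(T_1=\infty)\ge1/2$, we are done. Otherwise $\mathbb P_{p=\tau}(T_1\le k)>1/2$ for some $k$. The event $\{T_1\le k\}$ is determined by the learner's random draws and the first $k$ outcomes of action 1, so its probability is a polynomial in $p$. It therefore exceeds $1/2$ for some $p<\tau$. For that $p$, the regret is unbounded on this event. ∎

### 6.4 Technical Lemmas

Fix an epoch and condition on everything before it. Write
$$Y=\frac{SAH}{w\delta}\ge6,\qquad\ell=\lfloor\log_2n\rfloor+1,\qquad M=SAH\ell.$$
From (1) we have $\lambda\le1/6$, $L=40\log Y\le Y^3$ and $n\le126\,Y^2L^3$. Consequently,
$$n\le Y^{14},\qquad\max\{\ell,1+\log n\}\le L,\qquad4n(M+1)(SAH+1)\le16Y^{19}\le e^L. \tag{5}$$
We also use the elementary bound
$$\lambda y(1-y)\le\lambda\big(\tau(1-\tau)+|y-\tau|\big)\qquad(y\in[0,1]). \tag{6}$$

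We realize the explorer's observations as follows. Each triple $z$ has an independent i.i.d. list of draws from $P_z$, divided into batches $(z,i)$ of size $2^i$ for $0\le i<\ell$. There are $M$ batches in total. Each visit to $z$ reads the next entry of its list. This defines all $n$ rounds of the explorer independently of the mixing coins, and the epoch reveals an initial segment of them.

**Lemma 1 (Guarantee of the explorer).** *With probability at least $1-(8SAHn+2)e^{-L}$, both of the following hold.*

*(i) For all $k\le n$ and all $v\in[0,H]$ with $F^\star(v)\le\tau-6w$, we have $v_k\ge v$.*

*(ii) $\sum_{k=1}^n\big[F^{\sigma_k}(v_k)-(\tau-4w)\big]_+\le nw$.*

*Proof.* Let $\theta=\lambda/4$ and $\psi(y)=y+\lambda y(1-y)$. On $[0,1]$, the function $\psi$ is increasing and 2-Lipschitz, and it fixes $0$ and $1$. For every $[0,1]$-valued $f$,
$$P\psi(f)=\psi(Pf)-\lambda\operatorname{Var}_Pf. \tag{7}$$
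By (6), $\psi(y)\le y+w$ for $y\in[\tau-6w,\tau]$. For a function $W$ that is nondecreasing and left-continuous in $x$, let $Z_{z,i}(W)$ be the variable of Lemma 3 for the batch $(z,i)$ and the family $\{W^x\}_x$.

*Step 1: optimism.* By Lemma 3 and Markov's inequality, outside an event of probability $8SAHn\,e^{-L}$ we have $Z_{z,i}(\psi(W_{h+1}^\star))\le L$ for all batches, where $h$ is the step of $z$.

We show by backward induction that $\widetilde W_h\le\psi(W_h^\star)$ in every round. Equality holds at $h=H$. Suppose that the inequality holds at $h+1$, and put $f=(W_{h+1}^\star)^x$. If $z$ has a complete batch, then
$$\widehat P_z\widetilde W_{h+1}^x-\frac L{\theta m_z}\le\widehat P_z\psi(f)-\frac L{\theta m_z}\le P_z\psi(f)+\theta\operatorname{Var}_{P_z}\psi(f)\le\psi(P_zf).$$
The last inequality uses $\operatorname{Var}\psi(f)\le4\operatorname{Var}f$ and (7). If $z$ has no complete batch, the bracket in (2) is zero. Taking positive parts and minimizing over $a$ completes the induction.

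If $F^\star(v)\le\tau-6w$, it follows that $\widetilde W_0(\bar s,v)\le\psi(\tau-6w)\le\tau-5w$. This proves (i).

*Step 2: the error of one round.* In round $k$, if $(z,i)$ is the latest complete batch of $z$, set
$$Z_z^k=Z_{z,i}(\widetilde W_{h+1}),\qquad c_z^k=\min\Big\{1,\frac{2(L+Z_z^k)}{\theta2^i}\Big\}.$$
Set $c_z^k=1$ if there is no complete batch. These quantities are determined before round $k$.

Suppose $\sigma_k$ selects the triple $z=(h,s,a)$ at $(s,x)$, and put $f=\widetilde W_{h+1}^x$. If $z$ has a complete batch, then (2) and the definition of $Z_z^k$ give
$$P_zf\le\widetilde W_h(s,x)+\theta\operatorname{Var}_{P_z}f+\frac{L+Z_z^k}{\theta2^i}.$$
Use the monotonicity and the Lipschitz property of $\psi$, followed by (7) and $2\theta\le\lambda$. Since also $P_z\psi(f)\le1$, we get in all cases
$$P_z\psi(f)\le\psi(\widetilde W_h(s,x))+c_z^k.$$
Let $X_k\in[0,H]$ be the sum of $c_z^k$ along the trajectory of round $k$. Summing the last inequality over the steps gives
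$$F^{\sigma_k}(v_k)\le\psi(\widetilde W_0(\bar s,v_k))+\mathbb E[X_k\mid\text{past}]\le\tau-4w+\mathbb E[X_k\mid\text{past}]. \tag{8}$$

*Step 3: all update orders at once.* This step adapts the argument of [17]. Let $\omega$ be a word whose letters are triples, with each triple occurring at most $\ell$ times. There are at most $(SAH+1)^M$ such words.

Read each letter as the completion of the next batch of that triple. Each of the at most $M+1$ prefixes of $\omega$ then defines functions $\widetilde W$ through (2). Let $Z_{z,i}^\omega$ be the maximum of $Z_{z,i}(\widetilde W_{h+1})$ over these prefixes.

For fixed $\omega$, the functions $\widetilde W_{h+1}$ depend only on the lists of steps later than $h$. Given those lists, the variables $Z_{z,i}^\omega$ of step $h$ are independent. By Lemma 3, each satisfies $\mathbb E\,e^{Z_{z,i}^\omega}\le4n(M+1)$ conditionally. Integrating out the steps in the order $0,1,\dots,H-1$ yields
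$$\mathbb E\exp\Big(\sum_{z,i}Z_{z,i}^\omega\Big)\le\big(4n(M+1)\big)^M.$$
By (5), Markov's inequality and a union bound, with probability at least $1-e^{-L}$ every word satisfies
$$\sum_{z,i}Z_{z,i}^\omega\le(M+1)L\le2ML.$$

*Step 4: summation.* Let $\omega$ be the realized order of completions, with completions in the same round ordered by step. Then $Z_z^k\le Z_{z,i}^\omega$ whenever $(z,i)$ is the current batch. A triple is visited at most once before its first batch is complete, and at most $2^{i+1}$ times while batch $i$ is current. Therefore
$$\sum_kX_k\le SAH+\frac4\theta\sum_{z,i}\big(L+Z_{z,i}^\omega\big)\le\frac{49ML}\lambda.$$
By Lemma 4, outside a further event of probability $e^{-L}$,
$$\sum_k\mathbb E[X_k\mid\text{past}]\le\frac{98ML}\lambda+2HL\le\frac{100\,SAHL^2}\lambda\le nw.$$
Together with (8), this proves (ii). ∎

**Lemma 2 (Guarantee of one epoch).** *Conditionally on the earlier epochs, (E1)–(E3) hold with probability at least $1-Y^{-23}$.*

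*Proof.* We work on the event of Lemma 1 and add two further events.

*The confidence bounds.* Put $F_k=F^{\sigma_k}(u)$ and $e_k=[F_k-\tau]_+$. There are at most $M+1$ blocks. Consider one of them, with common value $F=F_k$. For each sign, the process
$$\exp\big(\pm\lambda i(\widehat F-F)-\lambda^2iF(1-F)\big),$$
indexed by $i$ and stopped at the end of the block, is a nonnegative supermartingale starting at $1$. This follows from $e^y\le1+y+y^2$ for $|y|\le1$. By Ville's inequality, it ever exceeds $e^L$ with probability at most $e^{-L}$.

Hence, outside an event of probability $2(M+1)e^{-L}$, every round with $i\ge1$ satisfies
$$|\widehat F-F_k|\le\lambda F_k(1-F_k)+\frac L{\lambda i}\le w+\frac{|F_k-\tau|}6+\frac L{\lambda i},$$
where we used (6). It follows that
$$\frac56e_k\le[\widehat F-\tau]_++w+\frac L{\lambda i},\qquad[\widehat F-\tau]_+\le\frac76e_k+w+\frac L{\lambda i}.$$
Thus $e_k\le U_k$ for all $k$, and
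$$U_k\le\frac73e_k+4w+\frac{4L}{\lambda i}\qquad(i\ge1). \tag{9}$$

*Proof of (E1).* If the explorer does not finish, the next level is $0$, so the next input is valid. If it finishes, Lemma 1(ii) gives
$$\frac1n\sum_kF^{\sigma_k}\Big(\min_lv_l\Big)\le\frac1n\sum_kF^{\sigma_k}(v_k)\le\tau-3w=\tau-6w_{j+1}.$$

*Proof of (E3).* Assume from now on that the input is valid. While the explorer is running,
$$F^{\pi^t}(u)-\tau\le\alpha_kU_k-6w(1-\alpha_k)=\alpha_k(U_k+6w)-6w=-w.$$
Afterwards the baseline is played, and $F^\beta(u)\le\tau-6w$.

*Proof of (E2).* By Lemma 1(i), it suffices to show that the explorer finishes. Validity gives $F^\star(u)\le\tau-6w$, so $v_k\ge u$ for every $k$. Lemma 1(ii) then gives $\sum_ke_k\le nw$. Summing (9) over the blocks and using (1) and (5), we obtain
$$\sum_{k=1}^nU_k\le\frac{19}3nw+(M+1)\Big(1+\frac{4L(1+\log n)}\lambda\Big)\le\frac{19}3nw+\frac{10\,SAHL^3}\lambda\le7nw.$$
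Hence
$$\sum_{k=1}^n\frac1{\alpha_k}\le\frac{6nw+7nw}{5w}\le3n.$$

For each episode $t$ of the epoch, let $X_t=1/\alpha_k$ if that episode executes round $k$, and let $X_t=0$ otherwise. Then $0\le X_t\le1/w$ and $\sum_tX_t\le3n$. While the explorer is unfinished, $X_t$ has conditional mean $1$.

By Lemma 4, outside an event of probability $e^{-L}$, the number of episodes that begin with the explorer unfinished is at most $6n+2L/w$. This is less than $7n$, so the explorer finishes within the epoch.

The total failure probability is at most $(8SAHn+2M+5)e^{-L}\le Y^{17}\cdot Y^{-40}=Y^{-23}$. ∎

**Lemma 3 (Concentration for a monotone family).** *Let $\{f_x\}_{x\in\mathbb R}$ be measurable $[0,1]$-valued functions that are pointwise nondecreasing and left-continuous in $x$. Let $\widehat P$ be the empirical law of $m$ independent draws from $P$, and let $0<\theta\le1/4$. Then*
$$Z=\sup_x\Big[\theta m\big(|(\widehat P-P)f_x|-\theta\operatorname{Var}_Pf_x\big)\Big]_+$$
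*satisfies $\mathbb E\,e^Z\le4m$.*

*Proof.* By left-continuity, the supremum may be taken over the rationals, so $Z$ is measurable. The sets $I_i=\{x:(i-1)/m\le Pf_x\le i/m\}$, for $i=1,\dots,m$, are intervals that cover $\mathbb R$.

For each nonempty $I_i$, let $f_i^+$ and $f_i^-$ be the pointwise supremum and infimum of $f_x$ over $I_i$. They are monotone limits of members of the family, so $P(f_i^+-f_i^-)\le1/m$. For $x\in I_i$ and either sign,
$$\pm(\widehat P-P)f_x\le\pm(\widehat P-P)f_i^\pm+\frac1m,\qquad\operatorname{Var}_Pf_i^\pm\le\operatorname{Var}_Pf_x+\frac2m.$$
Therefore
$$e^Z\le1+e^{\theta+2\theta^2}\sum_{i,\pm}\exp\Big(\theta m\big(\pm(\widehat P-P)f_i^\pm-\theta\operatorname{Var}_Pf_i^\pm\big)\Big).$$
Each term of the sum has mean at most $1$, because $e^y\le1+y+y^2$ for $|y|\le1$. Thus $\mathbb E\,e^Z\le1+2me^{3/8}\le4m$. ∎

**Lemma 4 (Conditional means of nonnegative variables).** *Let $X_1,\dots,X_K\in[0,b]$ be adapted to a filtration $(\mathcal F_k)$. With probability at least $1-e^{-L}$,*
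$$\sum_k\mathbb E[X_k\mid\mathcal F_{k-1}]\le2\sum_kX_k+2bL.$$

*Proof.* Since $e^{-y}\le1-y/2$ on $[0,1]$, we have
$$\mathbb E[e^{-X_k/b}\mid\mathcal F_{k-1}]\le\exp\big(-\mathbb E[X_k\mid\mathcal F_{k-1}]/(2b)\big).$$
Hence $\exp\big(b^{-1}\sum_k(\frac12\mathbb E[X_k\mid\mathcal F_{k-1}]-X_k)\big)$ has mean at most $1$. Markov's inequality completes the proof. ∎
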